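# A Square-Root Law for Graph Fourier Transforms of Paths and Trees with Extra Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $k$ edge updates of the path graph, the graph Fourier transform (GFT) can be applied with $k$ Cauchy products, in $O(kn\log^2 n)$ operations. This paper replaces the factor $k$ by $\sqrt k$. We consider any weighted graph obtained by adding $k$ edges to a tree, or to a graph of bounded treewidth, and count real operations after a setup stage. If no eigenvalue has multiplicity above $\sqrt k$, the GFT can be applied exactly in $O(n\sqrt k\log^2 n+n\log^3 n)$ operations. For arbitrary multiplicities, the same count gives an orthogonal transform as close as desired to a GFT, and an exact GFT is available with $k^{3/4}$ in place of $\sqrt k$. The proof splits the signal space into a part that is observed quickly by $O(\sqrt k)$ probes and a part in which each junction of the graph carries few frequencies. A second algorithm works in fixed-point arithmetic. It reaches precision $\epsilon$ with $n\sqrt k\,\mathrm{polylog}(n/\epsilon)$ bit operations when few pairs of eigenvalues are close. This condition holds in expectation for bounded Laplacians with independent self-loop weights of bounded density.

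**Index Terms.** Graph Fourier transform, fast algorithms, Cauchy matrices, edge updates, Krylov spaces.

## 1. Introduction

The graph Fourier transform (GFT) expands a signal on $n$ nodes in the eigenvectors of the graph Laplacian. On a path it is the discrete cosine transform (DCT), which takes $O(n\log n)$ operations. On most other graphs, including very sparse ones, it is applied as a dense matrix. The lack of a general subquadratic algorithm was noted again recently in [2].

Several methods reduce this cost. Products of Givens rotations approximate the eigenbasis [3], graph symmetries give exact butterfly stages [4], and butterfly factorizations compress the analogous transform on surfaces [5]. An FFT is also known for subdivisions of a fixed graph into edges of equal length [6].

The work closest to ours is that of Fernández-Menduiña, Pavez and Ortega [1]. They show that a rank-one update of a Laplacian multiplies its GFT by a scaled Cauchy matrix. One update of the path, which they call a DCT+, therefore has a fast algorithm, and $k$ updates cost $O(kn\log^2 n)$. The same mechanism underlies divide-and-conquer eigensolvers [7], hierarchical factorizations of the GFT [8], and factorizations of the AR(1) Karhunen–Loève transform [9]. These methods spend one Cauchy product per unit of rank, so a tree with $k$ extra edges costs about $nk$. A better partition does not help in general: a subdivided cubic expander is such a graph, and its treewidth is of order $k$.

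We show that the $k$ updates can be processed together for the price of about $\sqrt k$ Cauchy products. The basic result merges the transforms of many subgraphs in a single step (Theorem 3.1). Up to logarithms, a weighted tree with $k$ extra edges then has the following transforms (Theorem 3.2):

- an exact GFT of cost $n\sqrt k$, if all multiplicities are at most $\sqrt k$;
- an orthogonal transform of cost $n\sqrt k$ arbitrarily close to a GFT, for any spectrum;
- an exact GFT of cost $nk^{3/4}$, for any spectrum.

Every connected graph is a tree with extra edges. The bound $n\sqrt k$ thus runs from nearly linear cost for DCT+ graphs, through $n^{3/2}$ for graphs with $O(n)$ edges, to $n^2$ for dense graphs. These results count real operations. We also bound the number of bit operations in terms of the number of close pairs of eigenvalues (Theorem 3.4).

Three ideas are borrowed. Balancing a short block Krylov sequence against a structured inverse is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard [10], who used it for sparse linear systems; see also [11]. The fast solution of convolution equations is from [12]. Filtering into bands and sampling each band is the design of the graph filter banks in [13]. The main new step is Lemma 4.2. It finds a few probes that can be monitored without simulating the whole graph, and it describes everything that they fail to observe. It needs no genericity assumption and no preconditioner, which would change the eigenvectors.

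**Notation.** Uppercase letters denote matrices, $e_j$ is the $j$th canonical vector, and $\|\cdot\|$ is the Euclidean or spectral norm. We assume $n\ge2$. The *cost* of a matrix is the number of real additions, subtractions and multiplications by stored constants used to apply it to a vector.

## 2. Preliminaries

**Definition 2.1 (Cauchy matrix).** For vectors $\mu,\lambda$ with no common entry, $C(\mu,\lambda)$ has entries $1/(\mu_a-\lambda_b)$. Entries may repeat within each vector.

**Definition 2.2 (GFT).** Let $L$ be a generalized Laplacian of a weighted undirected graph, with self-loops allowed. A GFT basis is an orthogonal matrix $X$ such that $X^\top LX$ is diagonal. The GFT is $X^\top$.

We use only that $L$ is real symmetric and that its nonzero off-diagonal entries lie on edges. Adjacency matrices and normalized Laplacians are therefore covered too.

**Definition 2.3 ($k$-extension).** Fix a constant $w$. A $k$-extension, for $k\ge1$, is a graph obtained by adding at most $k$ edges to a graph of treewidth at most $w$. We take $k\le n^2$. Weights and self-loops are arbitrary, and implied constants may depend on $w$.

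Paths and forests have $w=1$.

**Definition 2.4 (Division).** Let $\kappa\ge1$ and $\tau=\lceil n/\sqrt\kappa\rceil$. A $\kappa$-division partitions the nodes into a *core* $\mathcal C$ and *pieces* of at most $\tau$ nodes, with no edges between different pieces, so that
$$|\mathcal C|+e(\mathcal C)+\sum_i\beta_i^2\le\kappa .$$
Here $e(\mathcal C)$ counts the edges within the core, and $\beta_i$ counts the core nodes adjacent to piece $i$.

### 2.1. Known fast products

**Lemma 2.5 ([14, 15]).** A Cauchy or Vandermonde matrix with at most $p\ge 2$ rows and columns costs $O(p\log^2p)$. So does the inverse of a nonsingular Vandermonde matrix of order $p$. A convolution of length $p$ costs $O(p\log p)$. If a $p\times p'$ matrix costs $c$, its transpose costs $O(c+p+p')$.

**Lemma 2.6 ([1, 8]).** If $U$ is a GFT basis of $L$, then $L+\rho vv^\top$ has a GFT basis $X$ such that $X^\top U$ costs $O(n\log^2n)$.

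Repeated eigenvalues are handled by one Householder reflection in each eigenspace, at total cost $O(n)$. The remaining factor is a scaled Cauchy matrix on a subset of the coordinates. The next consequence is standard.

**Lemma 2.7.** A graph of treewidth at most $w$ has a GFT of cost $O(n\log^3n)$.

*Proof.* Removing some $w+1$ or fewer nodes leaves components of at most $n/2$ nodes [16]. Transform these components recursively. Restoring the off-diagonal entries of the removed rows and columns takes at most $2(w+1)$ rank-one updates. By Lemma 2.6, each of the $O(\log n)$ levels costs $O(n\log^2n)$. ∎

## 3. Main results

Given a division, let $U_i$ be a GFT basis of the principal submatrix of $L$ on piece $i$. Put $U_0=I_{\mathcal C}\oplus\bigoplus_iU_i$.

**Theorem 3.1.** Suppose the graph has a $\kappa$-division, and let $d$ be the largest multiplicity of an eigenvalue of $L$.

(a) There is a GFT basis $X$ such that $X^\top U_0$ costs $O(n\sqrt\kappa\log^2n+nd)$.

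(b) There is a GFT basis $X$ such that $X^\top U_0$ costs $O(n\kappa^{3/4}\log^2n)$.

The factorization $X^\top=(X^\top U_0)U_0^\top$ is progressive in the sense of [1]: the local transforms are applied first and then corrected. Algorithm 1 summarizes the construction.

> **Algorithm 1. Merging local transforms.** Input: a signal $s$.
>
> 1. Apply $U_0^\top$ and deflate. Call the remaining vector $x$.
> 2. Compute $5\tau$ samples of each of at most $\sqrt\kappa$ probe signals.
> 3. Recover the coefficients $c=X_1^\top x$ of the observed part by Cauchy products.
> 4. Set $x_2=x-X_1c$.
> 5. Resolve each port signal of $x_2$ into fewer than $\tau$ frequencies.
> 6. Convert these amplitudes to orthonormal coordinates in each eigenspace.

**Theorem 3.2.** Let $L$ be a generalized Laplacian of a $k$-extension.

(a) If all its eigenvalues have multiplicity at most $\sqrt k$, it has a GFT of cost
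$$O(n\sqrt k\log^2n+n\log^3n).\tag{1}$$

(b) For any multiplicities, there is a GFT basis $X$ with the following property. For every $\epsilon>0$, some orthogonal $X_\epsilon$ satisfies $\|X_\epsilon-X\|\le\epsilon$, and $X_\epsilon^\top$ has cost (1), independently of $\epsilon$.

(c) For any multiplicities, it has an exact GFT of cost $O(nk^{3/4}\log^2n+n\log^3n)$.

By transposition, the inverse transforms obey the same bounds. For updates of the path, the last term disappears.

**Corollary 3.3.** Apply $k\ge 1$ self-loop additions, edge updates or edge additions to the unit-weight path. The resulting graph has an exact GFT of cost $O(nk^{3/4}\log^2n)$. If all multiplicities are at most $\sqrt k$, the cost is $O(n\sqrt k\log^2n)$.

The constants in Algorithm 1 can be very large, and we make no stability claim for it. For finite precision we use a variant. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $L\neq0$, and define
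$$Q_M=\#\{(a,b):|\mu_a-\mu_b|\le\|L\|/M\}\ \ge n .$$

**Theorem 3.4.** Let $X$ be any GFT basis of a $k$-extension, let $1\le M\le n$ be an integer, and let $0<\epsilon<1$. For $\|s\|\le1$, the vector $X^\top s$ can be computed with error at most $\epsilon$ using
$$(kM+Q_M)\,\mathrm{polylog}(n/\epsilon)$$
bit operations.

**Corollary 3.5.** Suppose that the edge weights of a $k$-extension are fixed, its self-loop weights are independent with densities bounded by a constant, and $\|L\|$ is bounded by a constant. Then the expected bit cost in Theorem 3.4, with $M=\lceil n/\sqrt k\rceil$, is $n\sqrt k\,\mathrm{polylog}(n/\epsilon)$.

**Remark 1.** As in [1], everything that does not depend on the signal belongs to a setup stage and is not counted. This includes the division, the eigendecompositions, the probes and the convolution kernels.

## 4. Proofs and extensions

### 4.1. Proof of Theorem 3.1

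If $\kappa>n^2$, dense multiplication suffices. Assume $\kappa\le n^2$, so that $\kappa\tau\le2n\sqrt\kappa$. After scaling $L$ and adding a multiple of $I$, we may assume that its spectrum lies in $(0,1)$.

#### 4.1.1. Pre-processing

In the basis $U_0$, the Laplacian has the form
$$A=\begin{bmatrix}H&B^\top\\ B&\Lambda\end{bmatrix},\tag{2}$$
where $H$ is the core submatrix and $\Lambda=\bigoplus_i\Lambda_i$ is diagonal. The block $B_i$ of rows in piece $i$ has at most $\beta_i$ nonzero columns.

In each eigenspace of $\Lambda_i$, apply at most $\beta_i$ Householder reflections so that the nonzero rows of $B_i$ in that eigenspace become linearly independent. Since $\beta_i\le\sqrt\kappa$, this costs $O(n\sqrt\kappa)$ in total. A coordinate whose row of $B$ is zero is already an eigenvector, so we output it and remove it. We keep the notation (2) for what remains, and discard empty pieces.

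For a core node $j$ adjacent to piece $i$, let $b_{ij}$ be column $j$ of $B_i$, padded with zeros. The vectors $e_j$, for $j\in\mathcal C$, and the vectors $b_{ij}$ are the *ports*. There are at most $\kappa$ of them, and
$$\text{no eigenvector of }A\text{ is orthogonal to all ports.}\tag{3}$$
Indeed, such a vector would vanish on the core. Its part $u_i$ on piece $i$ would then lie in one eigenspace of $\Lambda_i$ and satisfy $B_i^\top u_i=0$, which forces $u_i=0$. In particular, every eigenvalue of $A$ has multiplicity at most $\min(d,\kappa)$.

From (2), using induction on $t$ for the second identity,
$$Ae_j=\sum_{j'}H_{j'j}e_{j'}+\sum_ib_{ij},\tag{4}$$
$$A^tb_{ij}=\Lambda^tb_{ij}+\sum_{j'}\sum_{t'=0}^{t-1}\big(b_{ij'}^\top\Lambda^{t-1-t'}b_{ij}\big)A^{t'}e_{j'} .\tag{5}$$
Combine the instances of (5) using the coefficients of the characteristic polynomial of $\Lambda_i$. The first term on the right then vanishes. Together with (4), this gives one relation for each port $g$:
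$$\chi_g(A)g=\sum_{l=1}^{h}p_l(A)g_l .\tag{6}$$
Here the $g_l$ are ports, $\chi_g$ is monic, and $\deg p_l<\deg\chi_g\le\tau$. All these relations together have $O(\kappa)$ terms.

We split each relation into identities with at most three terms by naming its partial sums:
$$v_l=v_{l-1}+p_l(A)g_l\quad(v_0=0),\qquad \chi_g(A)g=v_h .\tag{7}$$
The ports and these partial sums are called *taps*. There are $O(\kappa)$ taps. Given a vector $x$, the *signal* at tap $g$ is the sequence $y_g(t)=g^\top A^tx$, for $t\ge0$.

**Lemma 4.1.** The first $5\tau$ samples of all tap signals can be computed from $x$ at cost $O(n\sqrt\kappa\log^2n)$.

*Proof.* We first compute $6\tau$ samples at each port. Take inner products of (5) with $x$. For each pair $(i,j)$, the terms $x^\top\Lambda^tb_{ij}$ are given by a transposed Vandermonde product of size $O(\tau)$. The other terms are causal convolutions of core signals with at most $\sum_i\beta_i^2\le\kappa$ fixed kernels. By (4), the core samples at time $t$ follow from the port samples at time $t-1$ in $O(\kappa)$ operations.

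As in [12], process a time interval in three steps. Solve its first half recursively. Add the contribution of that half to the second half, with one convolution per kernel. Then solve the second half recursively. There are $O(\log n)$ levels, each of cost $O(\kappa\tau\log n)$.

Finally, (7) gives the signals at the partial sums with $O(\kappa)$ more convolutions of length $O(\tau)$. ∎

#### 4.1.2. Selection of probes

Choose a maximal set $\Pi$ of taps such that the vectors $A^tg$, for $g\in\Pi$ and $0\le t<\tau$, are linearly independent. Its members are the *probes*. Clearly $|\Pi|\le n/\tau\le\sqrt\kappa$. Put
$$\mathcal K_\ell=\mathrm{span}\{A^tg:g\in\Pi,\ 0\le t<\ell\},\qquad \mathcal K=\mathcal K_{5\tau}.$$
By maximality, each tap $g$ has a monic polynomial $q_g$ of degree less than $\tau$ such that
$$q_g(A)g\in\mathcal K_\tau .\tag{8}$$
For a probe we take $q_g=1$.

**Lemma 4.2.** The space $\mathcal K$ is invariant under $A$. If $u\in\mathcal K^\perp$ is an eigenvector with eigenvalue $\mu$, then $q_g(\mu)\,g^\top u=0$ for every tap $g$.

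*Proof.* Fix $x\in\mathcal K^\perp$, and let $\sigma$ be the shift $(\sigma y)(t)=y(t+1)$. By (8), we have $A^tq_g(A)g\in\mathcal K$ for $0\le t\le4\tau$. Hence $q_g(\sigma)y_g$ vanishes at these times.

Let $\tilde y_g$ be the sequence that has the same first $\deg q_g$ samples as $y_g$ and satisfies $q_g(\sigma)\tilde y_g=0$ at all times. Then
$$\tilde y_g(t)=y_g(t)\qquad(0\le t\le4\tau).\tag{9}$$

Write any identity in (7) as $\sum_gf_g(A)g=0$, with at most three terms and $\deg f_g\le\tau$. The true signals satisfy $\sum_gf_g(\sigma)y_g=0$. Consider the residual
$$z=\sum_gf_g(\sigma)\tilde y_g .$$
By (9), it vanishes for $0\le t\le3\tau$. It is also annihilated by the product of the corresponding $q_g(\sigma)$, a monic polynomial in $\sigma$ of degree less than $3\tau$. Therefore $z$ vanishes identically.

The sequences $\tilde y_g$ thus satisfy the signal versions of all identities (7), and hence of (6). Since $\deg p_l<\deg\chi_g\le\tau$, the relations (6) determine each port sample at a time $t\ge\tau$ from port samples at earlier times. By (9) and induction, $\tilde y_g=y_g$ at every port. By (7), the same holds at every tap. We conclude that
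$$q_g(\sigma)y_g=0\quad\text{at all times, for every tap }g.\tag{10}$$

For probes, (10) says that $x\perp A^tg$ for all $t$. This holds for every $x\in\mathcal K^\perp$, so $A^tg\in\mathcal K$ for all $t$ and all probes $g$. Thus $\mathcal K$ is invariant. Taking $x=u$ in (10) gives the second claim. ∎

#### 4.1.3. Reduction to Cauchy products

The next lemma uses the invariance of displacement rank under inversion [17].

**Lemma 4.3.** Let $A$ be any symmetric matrix with spectrum in $(0,1)$, and let $W$ have $r$ columns. Suppose the columns of $W,AW,\dots,A^{\ell-1}W$ span an invariant space of dimension $p\ge1$, with orthonormal eigenbasis $X_1$. Then $X_1^\top x$ can be computed from the vectors $W^\top A^tx$, for $0\le t<\ell$, at cost $O(r(p+\ell)\log^2(p+\ell))$.

*Proof.* Write $AX_1=X_1D$ with $D=\mathrm{diag}(\mu)$, and put
$$Z=X_1^\top W,\qquad K=[Z,DZ,\dots,D^{\ell-1}Z],\qquad G=KK^\top .$$
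The matrix $K$ has full row rank, so $G$ is invertible. The given samples form the vector $y=K^\top X_1^\top x$, and hence $X_1^\top x=G^{-1}Ky$. A product with $K$ consists of $r$ scaled Vandermonde products.

The sum defining $G$ telescopes:
$$G-DGD=ZZ^\top-D^\ell ZZ^\top D^\ell .$$
The two Schur complements of $\left[\begin{smallmatrix}G&D\\ D&G^{-1}\end{smallmatrix}\right]$ are $G-DGD$ and $G^{-1}-DG^{-1}D$. They have the same rank, which is at most $2r$. The $(a,b)$ entry of the second is $(1-\mu_a\mu_b)(G^{-1})_{ab}$. Since $1-\mu_a\mu_b=\mu_a(1/\mu_a-\mu_b)\ne0$, there are vectors $a_j,z_j$ such that
$$G^{-1}=\sum_{j=1}^{2r}\mathrm{diag}(a_j)\,C(1/\mu,\mu)\,\mathrm{diag}(z_j).$$
Lemma 2.5 gives the cost. ∎

Let $X_1$ be an orthonormal eigenbasis of $\mathcal K$, empty if there are no probes. By Lemmas 4.1–4.3, with $r\le\sqrt\kappa$ and $\ell=5\tau$, the matrix $X_1^\top$ costs $O(n\sqrt\kappa\log^2n)$. By transposition, we obtain $x_2=x-X_1X_1^\top x$ within the same bound.

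#### 4.1.4. The unobserved part

The space $\mathcal K^\perp$ is also invariant. Let $P_\mu$ be the orthogonal projector onto its eigenspace for $\mu$. For a port $g$, let $S_g$ be the set of eigenvalues of $A$ that are roots of $q_g$. Then $|S_g|<\tau$, and Lemma 4.2 gives $P_\mu g=0$ for $\mu\notin S_g$. Therefore
$$g^\top A^tx_2=\sum_{\mu\in S_g}\mu^t\,(P_\mu g)^\top x .$$
Compute the left sides by Lemma 4.1, and solve one transposed Vandermonde system per port. This gives $(P_\mu g)^\top x$ for every nonzero vector $P_\mu g$, at cost $O(\kappa\tau\log^2n)$.

By (3), the vectors $P_\mu g$ span the range of $P_\mu$. Select a basis $Y_\mu$ among them, and let $Y$ collect these bases. We have shown that $Y^\top$, and hence $Y$, costs $O(n\sqrt\kappa\log^2n)$.

Let $G_\mu=Y_\mu^\top Y_\mu$, of order $d_\mu\le\min(d,\kappa)$. The columns of the matrices $Y_\mu G_\mu^{-1/2}$ complete $X_1$ to an orthonormal eigenbasis of $A$. Applying all the $G_\mu^{-1/2}$ as dense matrices costs $O(\sum_\mu d_\mu^2)=O(nd)$. This proves part (a).

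#### 4.1.5. Large multiplicities

For part (b), we diagonalize all the Gram matrices $G_\mu$ in parallel.

Rescale the columns of $Y_\mu$ by $\eta,\eta^2,\dots,\eta^{d_\mu}$. By the min–max principle, the $a$th largest eigenvalue of the new $G_\mu$ lies between $\eta^{2a}$ times the smallest and $\eta^{2a}$ times the largest eigenvalue of the old one. For small $\eta>0$, every $G_\mu$ therefore has simple spectrum in $(0,1)$.

Put $\ell=\lceil\kappa^{1/4}\rceil$. We claim that there is a matrix $W_\mu$, with $\lceil d_\mu/\ell\rceil$ columns and at most $d_\mu$ nonzero entries, such that
$$[W_\mu,\ G_\mu W_\mu,\ \dots,\ G_\mu^{\ell-1}W_\mu]\tag{11}$$
has rank $d_\mu$.

First ignore sparsity. Split the eigenvectors of $G_\mu$ into groups of size at most $\ell$, and let each column of $W_\mu$ be the sum of one group. The eigenvalues are distinct, so (11) has full rank. Some maximal minor of (11) is thus a nonzero polynomial of degree $d_\mu$ in the entries of $W_\mu$. Choose one of its monomials, and set every entry not occurring in that monomial to zero. The polynomial stays nonzero and at most $d_\mu$ entries remain, which proves the claim.

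Different eigenspaces are orthogonal, so $\bigoplus_\mu G_\mu=Y^\top Y$. Hence $\ell$ products with $Y^\top Y$ and with $\bigoplus_\mu W_\mu^\top$ provide the samples required by Lemma 4.3 for all blocks at once. Write $G_\mu=V_\mu\Sigma_\mu V_\mu^\top$ with $V_\mu$ orthogonal and $\Sigma_\mu$ diagonal. Then $\bigoplus_\mu V_\mu^\top$ costs at most a constant times
$$\Big(\ell n\sqrt\kappa+\sum_\mu\Big(\frac{d_\mu}{\ell}+1\Big)(d_\mu+\ell)\Big)\log^2n
=O\Big(\Big(\ell n\sqrt\kappa+\frac{n\kappa}{\ell}\Big)\log^2n\Big).$$
This is $O(n\kappa^{3/4}\log^2n)$. The matrices $Y_\mu V_\mu\Sigma_\mu^{-1/2}$ are orthonormal bases of the remaining eigenspaces, which proves part (b). ∎

### 4.2. Proofs of Theorem 3.2 and Corollary 3.3

**Lemma 4.4.** A $k$-extension has a $\kappa$-division with $\kappa=O(k)$ and all $\beta_i\le2(w+1)$, whose core contains the endpoints of the added edges.

*Proof.* Take a rooted binary tree decomposition of the base graph, with bags of at most $w+1$ nodes [16]. Assign each graph node to the highest bag containing it. Let $\kappa=Ck$, with $C$ chosen below.

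Working upward, remove a bag whenever the part of its subtree still attached to it has more than $\tau$ assigned nodes. This removes at most $n/\tau\le\sqrt\kappa$ bags. Also remove one bag containing each endpoint of an added edge. Close the removed set under lowest common ancestors, which at most doubles it. In total, $r\le4k+2\sqrt\kappa$ bags are removed.

The rest of the tree has at most $2r+1$ components, and each is adjacent to at most two removed bags. Let the core be the union of the removed bags. A node outside the core appears in only one component, and these nodes define one piece per component.

Each piece has at most $\tau$ nodes, and no edge joins two pieces. The bags containing a given node form a connected subtree, so the core neighbors of a piece lie in the removed bags adjacent to its component. Thus $\beta_i\le2(w+1)$. Also, $|\mathcal C|\le r(w+1)$ and $e(\mathcal C)\le w|\mathcal C|+k$. The sum in Definition 2.4 is therefore $O(k+\sqrt{Ck})$, which is at most $Ck$ for a large constant $C$. ∎

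The pieces have treewidth at most $w$, so $U_0^\top$ costs $O(n\log^3n)$ by Lemma 2.7. Theorem 3.1 now gives parts (a) and (c) of Theorem 3.2.

For part (b), let $L_\eta=L+\eta\,\mathrm{diag}(1,\dots,n)$. Its spectrum is simple for large $\eta$, so the discriminant of its characteristic polynomial is a nonzero polynomial in $\eta$. The spectrum is thus simple for all sufficiently small $\eta>0$. Only self-loops have changed, so part (a) gives a GFT of $L_\eta$ of cost (1). By compactness, these bases converge along a sequence $\eta\to0$. Their limit $X$ is orthogonal and diagonalizes $L$. ∎

For Corollary 3.3, put in the core both ends of the path, all nodes touched by an update, and every $(\tau+1)$th node. The runs between core nodes form a $\kappa$-division with $\kappa=O(k)$. Each run has the tridiagonal matrix with rows $(-1,2,-1)$, which the DST-I diagonalizes. Hence $U_0^\top$ costs $O(n\log n)$, and Theorem 3.1 applies. ∎

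### 4.3. Extension to finite precision

We now prove Theorem 3.4. Scale $L$ so that $\|L\|=1/4$. Let $\delta=(\epsilon/2n)^{C}$ for a large constant $C$. Call an error *negligible* if it is at most $\delta$ times a fixed polynomial in $n$ and $\log(1/\delta)$.

We use words of $O(\log(1/\delta))$ bits, long enough that rounding errors remain negligible after amplification by a fixed power of $1/\delta$. At this precision, the following take $\mathrm{polylog}(1/\delta)$ bit operations per input and output:

- the FFT and the non-uniform FFT [18];
- the fast multipole method [19] for Cauchy sums with bounded nodes and source-to-target distances at least $\delta^{O(1)}$.

#### 4.3.1. Pre-processing

Use the division of Lemma 4.4. It has $O(k)$ core nodes and pieces, and $O(1)$ ports per piece.

Each rank-one problem in Lemma 2.7 has the form $\mathrm{diag}(\lambda)\pm zz^\top$ with $\|z\|=O(1)$. Perturb it negligibly so that the $\lambda_a$ are $\delta$ apart and all $|z_a|\ge\delta$. A new eigenvalue $\mu$ satisfies $1\pm\sum_az_a^2/(\lambda_a-\mu)=0$. If $|\mu-\lambda_a|<\delta/2$, this gives $z_a^2/|\mu-\lambda_a|\le1+2\|z\|^2/\delta$. Thus $|\mu-\lambda_a|=\Omega(\delta^3)$ in all cases, and the multipole method applies to every Cauchy factor, as in [7].

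We obtain an orthogonal $U_0$ that can be applied in $n\,\mathrm{polylog}(1/\delta)$ bit operations, with $U_0^\top LU_0$ negligibly far from a matrix $A$ of the form (2). No coordinates are removed. Set $x=U_0^\top s$.

#### 4.3.2. Reduction to narrow bands

There is a polynomial of degree less than $N=O(M\log(1/\delta))$ that is bounded by $1$ on $[-2,2]$ and is within $\delta^2$ of the sign function for $1/M\le|\xi|\le2$ [20]. It gives approximate unit steps $\phi_j$ at the points $j/M$, for $|j|<M$. Put $\phi_{-M}=1$, $\phi_M=0$ and $F_j=\phi_j-\phi_{j+1}$. Then
$$\sum_{j=-M}^{M-1}F_j=1 .$$
On $[-1,1]$ we have $|F_j|\le1$, and $|F_j|\le\delta^2$ outside $J_j=[(j-1)/M,(j+2)/M]$.

Let $X_j$ consist of the $m_j$ columns of $X$ with eigenvalue in $J_j$, and ignore bands with $m_j=0$. The intervals $J_j$ have bounded overlap, and each splits into twelve intervals of length $\|L\|/M$. Hence
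$$\sum_jm_j=O(n),\qquad\sum_jm_j^2=O(Q_M).$$

Let $c_j$ be the center of $J_j$. Let $R_j$ consist of the core coordinates and the piece coordinates $a$ with $|\lambda_a-c_j|\le4/M$, where $\lambda_a=\Lambda_{aa}$.

**Lemma 4.5.** Some $m_j$ rows of $U_0^\top X_j$, indexed by elements of $R_j$, form a matrix $E_j$ with $\|E_j^{-1}\|\le3Mn$.

*Proof.* A unit vector $u$ in the range of $U_0^\top X_j$ satisfies $\|(A-c_jI)u\|\le2/M$. Restrict this inequality to the rows outside $R_j$, and use $\|B\|\le1$. This gives
$$\frac4M\|u_{R_j^c}\|\le\frac2M+\|u_{R_j}\| .$$
Since $\|u_{R_j}\|+\|u_{R_j^c}\|\ge1$, we get $\|u_{R_j}\|\ge1/(3M)$.

The rows indexed by $R_j$ thus form a matrix with least singular value at least $1/(3M)$. Choose $m_j$ of these rows with the largest absolute determinant. By Cramer's rule, every row in $R_j$ is a combination of the chosen rows with coefficients at most $1$ in absolute value. The matrix of these coefficients has norm at most $n$, and the bound follows. ∎

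The vector $F_j(L)s$ is within $\delta^2$ of the range of $X_j$. Moreover, $F_j(A)x$ is negligibly far from $U_0^\top F_j(L)s$. To see this, expand $F_j$ in Chebyshev polynomials $\mathsf T_t$, and use $\|\mathsf T_t(A)-\mathsf T_t(A')\|\le t^2\|A-A'\|$ for symmetric contractions.

Applying $E_j^{-1}$ to the $m_j$ selected entries of $F_j(A)x$ therefore gives $X_j^\top F_j(L)s$ with negligible error. The other entries of $X^\top F_j(L)s$ are negligible, so summing over $j$ gives $X^\top s$. This step takes $O(Q_M)$ word operations. It remains to compute the $O(n)$ selected entries.

#### 4.3.3. Computing the selected entries

The vectors $x(t)=\mathsf T_t(A)x$ satisfy
$$x(t+1)=2Ax(t)-x(t-1),\qquad x(0)=x,\quad x(-1)=Ax.\tag{12}$$
Write $y(t)$ for the core part of $x(t)$ and $u(t)$ for the rest. With $\mathsf U_t$ the Chebyshev polynomials of the second kind,
$$u(t)=\mathsf U_t(\Lambda)u(0)-\mathsf U_{t-1}(\Lambda)u(-1)+2\sum_{t'=0}^{t-1}\mathsf U_{t-1-t'}(\Lambda)By(t').\tag{13}$$
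Substitute (13) into the core rows of (12). The initial-value terms take $O(1)$ non-uniform FFTs per piece. The remaining terms are causal convolutions with $O(k)$ kernels. The recursion of Lemma 4.1 thus computes $y(0),\dots,y(N-1)$ in $(n+kM)\,\mathrm{polylog}(1/\delta)$ bit operations.

Rounding errors grow only polynomially here. Extend the computed core sequence to the pieces by (13). The result solves (12) exactly with a forcing term equal to the local rounding errors. This forcing propagates through the matrices $\mathsf U_t(A)$, whose norms are at most $t+1$.

Let $\xi_1,\dots,\xi_N$ be the roots of $\mathsf T_N$, with Lagrange polynomials $\psi_l$. By a negligible change of $\Lambda$ during pre-processing, we may assume $|\xi_l-\lambda_a|\ge\delta$ for all $l,a$. One DCT per core node converts the $y(t)$ into the vectors $\hat y_l=(\psi_l(A)x)_{\mathcal C}$, which have norm at most $2$. Interpolation gives
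$$(F_j(A)x)_{\mathcal C}=\sum_lF_j(\xi_l)\hat y_l .\tag{14}$$

For a piece coordinate $a$, let $B_{a,:}$ be the corresponding row of $B$. Then $e_a^\top(A-\lambda_aI)v=B_{a,:}v_{\mathcal C}$ for every $v$. Interpolating the polynomial $(F_j(\xi)-F_j(\lambda_a))/(\xi-\lambda_a)$ therefore gives
$$(F_j(A)x)_a=F_j(\lambda_a)\Big(x_a-\sum_l\frac{B_{a,:}\hat y_l}{\xi_l-\lambda_a}\Big)+\sum_lF_j(\xi_l)\frac{B_{a,:}\hat y_l}{\xi_l-\lambda_a}.\tag{15}$$

The sum in parentheses does not depend on $j$. We compute it for all $a$ with $O(1)$ multipole calls per piece, of total size $O(n+kN)$.

In (14) and in the last sum of (15), the terms with $\xi_l\notin J_j$ are negligible. Each band in use meets $[-1/4,1/4]$, so it contains $O(\log(1/\delta))$ of the nodes $\xi_l$. Each selected entry thus takes $O(\log(1/\delta))$ further word operations.

The total is $(kM+Q_M)\,\mathrm{polylog}(1/\delta)$ bit operations. For large $C$, the final error is at most $\epsilon$. This proves Theorem 3.4. ∎

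#### 4.3.4. Random self-loops

Minami's estimate [21], in the general form of [22], concerns a fixed symmetric matrix plus independent diagonal entries with densities at most $\rho$. It states that the number $\nu(I)$ of eigenvalues in an interval $I$ satisfies
$$\mathbb E\big[\nu(I)(\nu(I)-1)\big]\le(\pi\rho n|I|)^2 .$$
Since $\|L\|$ is bounded, there are $O(M)$ fixed intervals of length $O(1/M)$ such that every pair counted by $Q_M$ lies in one of them. Thus $\mathbb E\,Q_M=n+O(n^2/M)$. Taking $M=\lceil n/\sqrt k\rceil$ proves Corollary 3.5. ∎

## 5. Conclusion

Edge updates do not have to be paid for one at a time. For a path or tree with $k$ extra edges, about $n\sqrt k$ real operations give the GFT to any precision, and give it exactly when multiplicities are at most $\sqrt k$. The same order holds for bit operations when few pairs of eigenvalues are close.

Three questions remain open. We do not know whether the exponent $3/4$ for exact transforms with large eigenspaces can be lowered to $1/2$, whether the term $Q_M$ can be removed from the bit bound, or whether $\sqrt k$ is optimal. The results are asymptotic, and we have not measured the sizes at which they overtake dense multiplication.
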